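\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\usepackage[left=3cm,right=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathcal B}
\newcommand{\I}{\mathcal I}
\newcommand{\eps}{\varepsilon}
\renewcommand{\d}{\,\mathrm d}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\begin{document}

\title[When the Monte Carlo rate fails]{When the Monte Carlo rate fails for shallow ReLU$^\alpha$-networks: Sharp rates in $W^{k+1,q}$ for fractional powers and $q\le 2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

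\begin{abstract}
Let $\alpha=k+\gamma$ with $k\in\N_0$ and $0<\gamma<1$. Vaishampayan and Wojtowytsch asked whether ReLU$^\alpha$-Barron functions can be approximated by $n$ neurons at the rate $n^{-1/2}$ in $W^{k+1,q}$ when $\gamma\le 1/2$ and $(1-\gamma)q<1$. On bounded domains in dimension $d\ge2$, the answer is negative throughout this range. For $1\le q\le2$ and $(1-\gamma)q<1$, we show that the worst-case error has exact order $n^{-\gamma}$ if $\gamma<1/2$, $\sqrt{(\log n)/n}$ if $\gamma=1/2$, and $n^{-1/2-(2\gamma-1)/(2d)}$ if $\gamma>1/2$. The lower bounds allow arbitrary weights. For $0<\alpha<1$ and networks with a fixed, sufficiently large coefficient bound, we also show that the harmonic function on the half-plane with boundary values ReLU$^\alpha$ is approximated on a rectangle at the exact rate $n^{-\alpha}$ in the same norms.
\end{abstract}

\maketitle

\section{Introduction}

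Neural PDE solvers such as the Deep Ritz method \cite{EY18} and physics-informed neural networks \cite{RPK19} minimize functionals which involve derivatives of the network. Their error analysis therefore requires approximation results in Sobolev norms. For shallow networks, the usual route is to place the solution in a Barron space and then to sample $n$ neurons from its integral representation. This gives the `Monte Carlo rate' $n^{-1/2}$ \cite{Pis81,Bar93}.

Vaishampayan and Wojtowytsch \cite{VW24} follow this route for the Dirichlet Laplacian on a half-space and the activation $\sigma_\alpha(z)=\max\{z,0\}^\alpha$. They find that harmonic extension preserves the Barron space $\B_\alpha$ for $0<\alpha<1$, but not for integer $\alpha$ (see also \cite{Woj26} for $\alpha=1$). Regularity theory thus favors fractional powers $\alpha=k+\gamma$, with $k\in\N_0$ and $0<\gamma<1$. In this article we study what such powers cost in the approximation step.

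The derivatives of order $k+1$ of a neuron blow up along a hyperplane, and they are locally in $L^q$ exactly if $(1-\gamma)q<1$. In \cite[Section 2.3]{VW24}, the Monte Carlo rate in $W^{k+1,q}$ is proved if in addition $q\ge2$. It is left open there whether the rate persists for $\gamma\le1/2$, where only exponents $q<2$ are admissible. We consider two questions.
\begin{enumerate}
\item What is the optimal rate for the unit ball of $\B_\alpha$ in $W^{k+1,q}$? Can large weights improve it?
\item For $0<\alpha<1$, what is the rate for the harmonic function $u_\alpha$ on the half-plane whose boundary values are the single neuron $\sigma_\alpha$?
\end{enumerate}

We answer the first question on bounded open sets in $\R^d$, for $1\le q\le 2$ and $(1-\gamma)q<1$. By Theorem \ref{theorem main}, the worst-case error is comparable to
\begin{equation}\label{eq rate}
r_n=\begin{cases}
n^{-\gamma}&\text{if }\gamma<1/2\text{ or }d=1,\\[1mm]
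\sqrt{(\log n)/n}&\text{if }\gamma=1/2\text{ and }d\ge2,\\[1mm]
n^{-\frac12-\frac{2\gamma-1}{2d}}&\text{if }\gamma>1/2.
\end{cases}
\end{equation}
This rate is attained without increasing the Barron norm, and arbitrary weights do not improve it. Hence, for $d\geq 2$, the Monte Carlo rate fails in every case left open in \cite{VW24}. The most delicate case is $\gamma=1/2$. There, each of $c\log n$ dyadic frequency bands forces an error of order $n^{-1/2}$, and we have to show that these errors accumulate even in $L^1$.

We answer the second question for networks with bounded coefficients, on the rectangle $(-1,1)\times(0,1)$ and for the same $q$. By Theorem \ref{theorem harmonic}, the rate is exactly $n^{-\alpha}$. For $\alpha<1/2$, the model solution of \cite{VW24} is thus itself a counterexample to the Monte Carlo rate with bounded coefficients. For $\alpha>1/2$, the result includes the energy norm $H^1$ of the Deep Ritz method.

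Let us compare with earlier work. Sampling in spaces of type $q<2$ gives the rate $n^{-(1-1/q)}$ \cite{DDGS97}, and hence $n^{-\gamma+\eps}$ for $\gamma\le1/2$. Our upper bounds combine truncation with Makovoz's stratified sampling \cite{Mak96}. The upper bound for $\gamma>1/2$ is in substance a case of the theory of smoothly parametrized dictionaries by Siegel and Xu \cite{SX24}. For integer powers, the optimal exponents are known \cite{SX24,Sie25}, and they always exceed $1/2$.

Our main contribution is the lower bounds. Those of \cite{SX24} rest on metric entropy and need bounded coefficients, as do the wave packet estimates of \cite{Wan26}. Those of \cite{MSX24,YS26} admit arbitrary weights, but concern integer powers and lose a logarithmic factor. Such a loss would erase the effect at $\gamma=1/2$. Saturation for individual targets is proved in \cite{MX25} for integer powers and prescribed inner weights, while the inner weights are free in Theorem \ref{theorem harmonic}. From the theory of ridge functions we borrow two ideas: annihilation by polynomials which vanish on the ridge directions (see \cite{LP93}), and the counting of sign patterns \cite{War68,Mai99}.

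Section \ref{section barron} contains the main theorem and the upper bounds. The lower bounds are proved in Section \ref{section lower}, and the harmonic function is treated in Section \ref{section pde}. Section \ref{section open} lists limitations and open questions. The construction of our test functions is deferred to the appendix.

\subsection{Concepts and Notation}
For $s>-1$ we set $\sigma_s(z)=z^s$ if $z>0$ and $\sigma_s(z)=0$ otherwise. A $\sigma_s$-network of width $n$ is a function $\sum_{l=1}^n a_l\,\sigma_s(w_l\cdot x+b_l)$ with real parameters. The open ball of radius $r$ about the origin is $B_r$, and $\hat h(\xi)=\int h(x)e^{-ix\cdot\xi}\d x$. Constants $c,C>0$ may change from line to line. They depend only on $d,\alpha,q$ and the domain, unless indicated otherwise.

We use three classical results.

\begin{theorem}[\cite{BE65}]\label{theorem bahr}
If $Z_1,\dots,Z_m$ are independent centered random variables and $1\le q\le2$, then $\E|\sum_l Z_l|^q\le2\sum_l\E|Z_l|^q$.
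\end{theorem}

\begin{theorem}[\cite{War68}]\label{theorem warren}
Let $F_1,\dots,F_I$ be real polynomials of degree at most $3$ in $m\le I$ variables. Then the vector $(\operatorname{sign}F_1,\dots,\operatorname{sign}F_I)$ takes at most $(12eI/m)^m$ values in $\{-1,1\}^I$.
\end{theorem}

\begin{theorem}[Calder\'on--Zygmund, see {\cite[Chapter I]{Ste93}}]\label{theorem cz}
Let $Th(x)=\int K(x,y)h(y)\d y$, where $K$ is a bounded kernel on $\R^d\times\R^d$ with values in a Hilbert space. If $\|Th\|_{L^2}\le C_1\|h\|_{L^2}$ and $\|\nabla_yK(x,y)\|\le C_1|x-y|^{-d-1}$, then
$|\{\|Th\|>\lambda\}|\le C_dC_1\|h\|_{L^1}/\lambda$ for all $\lambda>0$.
\end{theorem}

\section{Barron spaces for fractional powers of ReLU}\label{section barron}

\subsection{Setting and main result}
Throughout, $\alpha=k+\gamma$ with $k\in\N_0$ and $\gamma\in(0,1)$, and $\Omega\subseteq\R^d$ is non-empty, bounded and open. Let $\mathbb S=\{(w,b)\in\R^d\times\R:|w|+|b|=1\}$. The Banach space $\B_\alpha(\Omega)$ consists of the functions
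\begin{equation}\label{eq representation}
f(x)=\int_{\mathbb S}\sigma_\alpha(w\cdot x+b)\d\mu(w,b),\qquad x\in\Omega,
\end{equation}
where $\mu$ is a finite signed measure. The norm of $f$ is the least total variation $\|\mu\|$ of a representing measure, which is attained by weak compactness. By homogeneity, this is the space of \cite{VW24}.

For $0<A\le\infty$, let $\Sigma_n(A)$ be the set of $\sigma_\alpha$-networks of width $n$ with $\sum_l|a_l|(|w_l|+|b_l|)^\alpha\le A$, and let
\[
E_n(A)=\sup_{\|f\|_{\B_\alpha(\Omega)}\le1}\ \inf_{f_n\in\Sigma_n(A)}\|f-f_n\|_{W^{k+1,q}(\Omega)}.
\]

\begin{theorem}\label{theorem main}
Let $1\le q\le2$ and $(1-\gamma)q<1$, and let $r_n$ be given by \eqref{eq rate}. Then
\[
c\,r_n\le E_n(\infty)\le E_n(1)\le C\,r_n\qquad\text{for all }n\ge2.
\]
\end{theorem}

The failure of the Monte Carlo rate is also visible on a single function.

\begin{corollary}
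Let $d\ge2$, $\gamma\le1/2$ and $1\le q<1/(1-\gamma)$. There exists $f\in\B_\alpha(\Omega)$ such that
\[
\limsup_{n\to\infty}\sqrt n\,\dist_{W^{k+1,q}(\Omega)}\big(f,\Sigma_n(\infty)\big)=\infty.
\]
\end{corollary}

\begin{proof}
The space $\B_\alpha(\Omega)$ embeds into $W^{k+1,q}(\Omega)$ by \cite[Section 2.2]{VW24}. If the claim were false, the closed sets $\{f:\dist(f,\Sigma_n(\infty))\le mn^{-1/2}\text{ for all }n\}$, $m\in\N$, would cover $\B_\alpha(\Omega)$. By Baire's theorem, one of them would contain a ball. Since $\Sigma_n(\infty)-\Sigma_n(\infty)\subseteq\Sigma_{2n}(\infty)$, this gives $E_{2n}(\infty)=O(n^{-1/2})$, in contradiction to Theorem \ref{theorem main}.
\end{proof}

\subsection{Approximation by finite networks}

\begin{lemma}\label{lemma upper}
Let $1\le q\le2$ and $(1-\gamma)q<1$. Let $f$ be given by \eqref{eq representation} with $\|\mu\|\le1$, and assume that the support of $\mu$ is covered by $m$ Borel sets of diameter at most $\delta$, where $\delta\ge1/m$. Then there exists $\tilde f\in\Sigma_{3m}(1)$ such that
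\[
\|f-\tilde f\|_{W^{k+1,q}(\Omega)}^2\le\frac Cm\int_{1/m}^{2\delta}\tau^{2\gamma-2}\d\tau .
\]
\end{lemma}

\begin{proof}
Split $\mu$ by sign and by the covering into at most $2m$ mutually singular pieces. Divide each piece into the least number of equal parts of mass at most $1/m$. This gives $\mu=\sum_l\mu_l$ with at most $3m$ non-zero terms. Set $a_l=\mu_l(\mathbb S)$, draw $W_l\sim\mu_l/a_l$ independently, and define
\[
\tilde f(x)=\sum_la_l\,\sigma_\alpha(W_l\cdot X),\qquad X=(x,1).
\]
Then $\tilde f\in\Sigma_{3m}(1)$. Fix a multi-index $|\nu|\le k+1$ and let $G(W,x)=\partial_x^\nu\sigma_\alpha(W\cdot X)$. By Fubini's theorem,
\[
\partial^\nu(\tilde f-f)(x)=\sum_la_l\big(G(W_l,x)-\E\,G(W_l,x)\big).
\]
For $x\in\Omega$ and $W$ in the convex hull of $\mathbb S$, we have $|G|\le C|W\cdot X|^{\gamma-1}$ and $|\nabla_WG|\le C|W\cdot X|^{\gamma-2}$. Moreover,
\begin{equation}\label{eq slab}
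|\{x\in\Omega:|W\cdot X|\le\tau\}|\le C\tau\qquad\text{for all }W=(w,b)\in\mathbb S,\ \tau>0,
\end{equation}
because either $|w|\ge c$ or $|W\cdot X|\ge1/2$ on $\Omega$. Write $G=G_1+G_2$ with $G_1=G\,1_{\{|W\cdot X|<1/m\}}$, and correspondingly $\partial^\nu(\tilde f-f)=Z_1+Z_2$.

{\bf Singular part.} By \eqref{eq slab} and $(1-\gamma)q<1$, we have $\int_\Omega|G_1|^q\d x\le Cm^{(1-\gamma)q-1}$. Since $\sum_l|a_l|^q\le m^{1-q}$, Theorem \ref{theorem bahr} gives $\E\|Z_1\|_{L^q}^q\le Cm^{-\gamma q}$.

{\bf Regular part.} Let $C_1=\sup_\Omega|X|\ge1$, and let $W,W'\in\mathbb S$ satisfy $|W-W'|\le\delta$. Where $|W\cdot X|\ge2C_1\delta$, the truncation is inactive between $W$ and $W'$, so that
\[
|G_2(W,x)-G_2(W',x)|\le C\delta\,|W\cdot X|^{\gamma-2}.
\]
Elsewhere, both $|W\cdot X|$ and $|W'\cdot X|$ are at most $3C_1\delta$, and we bound the two terms separately. Summing over dyadic slabs with \eqref{eq slab}, we obtain
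\[
\int_\Omega|G_2(W,x)-G_2(W',x)|^2\d x\le C\delta^{2\gamma-1}+C\int_{1/m}^{6C_1\delta}\tau^{2\gamma-2}\d\tau\le C\int_{1/m}^{2\delta}\tau^{2\gamma-2}\d\tau.
\]
Taking for $W,W'$ two independent copies of $W_l$, we see that the integrated variance of $G_2(W_l,x)$ obeys the same bound. As $\sum_la_l^2\le1/m$, this yields $\E\|Z_2\|_{L^2}^2\le Cm^{-1}\int_{1/m}^{2\delta}\tau^{2\gamma-2}\d\tau$.

The last expression is at least $cm^{-2\gamma}$, so it also controls the singular part. Summing over $\nu$ gives the claimed bound for $\E\|f-\tilde f\|_{W^{k+1,q}}$, and hence for some realization.
\end{proof}

Since $\mathbb S$ can be covered by $m$ sets of diameter $\delta=Cm^{-1/d}$, the choice $m=\lfloor n/3\rfloor$ proves the upper bound in Theorem \ref{theorem main}. For $n<3$ we use the zero network.

\section{Lower bounds for networks with arbitrary weights}\label{section lower}

The derivative $\partial_1^{k+1}$ maps $\sigma_\alpha$-networks to $\sigma_{\gamma-1}$-networks of the same width. We write $x=(x_1,x')$ and consider the neurons
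\[
\phi_y(x)=\sigma_{\gamma-1}(x_1+v\cdot x'+b),\qquad y=(v,b)\in\R^{d-1}\times\R.
\]
Our targets are sums of such neurons with random signs.

\subsection{A single frequency band}
We show that a much narrower network leaves an error at a given frequency $M$ on a fixed proportion of the domain. We include an anisotropy parameter $\rho$, which will later allow us to work in thin strips.

Let $M$ and $\rho M$ be positive integers with $M^{-2/3}\le\rho\le1$, and set
\[
D=\operatorname{diag}(M,\rho M,\dots,\rho M),\qquad V=\det D=\rho^{d-1}M^d .
\]
The parameter box $[0,\rho)^{d-1}\times[0,1)$ consists of $V$ grid cubes of side $1/M$. We call a finite family of parameters $y_j\in\R^d$ \emph{$(M,\rho)$-dense} if it meets at least half of these cubes.

Fix a real even function $p\in C_c^\infty(B_{6d}\setminus\{0\})$ with $p=1$ on $\{1/4\le|\xi|\le5d\}$. Let $P$ be the Fourier multiplier with symbol $p(D^{-1}\xi)$, and let $\mathcal Z=(6dD)^{-1}\Z^d$. Fix a real Schwartz function $\varphi$ whose Fourier transform equals $1$ on $B_1$ and vanishes outside $B_2$, and put $\varphi_z(x)=\varphi(6dD(x-z))$. The sampling theorem, the decay of the kernel of $P$ and Plancherel's identity give
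\begin{equation}\label{eq sampling}
Ph=\sum_{z\in\mathcal Z}Ph(z)\,\varphi_z,\qquad
\sum_{z\in\mathcal Z}|Ph(z)|\le CV\|h\|_{L^1},\qquad
\Big\|\sum_{z\in\mathcal Z}u_z\varphi_z\Big\|_{L^2}^2\le\frac CV\sum_{z\in\mathcal Z}u_z^2
\end{equation}
for $h\in L^1(\R^d)$ and $u\in\ell^2(\mathcal Z)$.

\begin{proposition}\label{proposition band}
There exist $\theta,M_0>0$, depending only on $d$ and $\gamma$, with the following property. Let $M\ge M_0$, let $(y_j)$ be $(M,\rho)$-dense, and let $g=\sum_j\eps_j\phi_{y_j}$ with independent uniform signs $\eps_j$. Then the following holds with probability at least $1-e^{-\theta V}$.

Whenever $\|h\|_{L^1(\R^d)}\le M^{2d}$ and $h=g-g_n$ on $B_8$ for a $\sigma_{\gamma-1}$-network $g_n$ of width $n\le\theta V$, we have
\begin{equation}\label{eq many samples}
\#\big\{z\in\mathcal Z\cap B_9:|Ph(z)|\ge\theta\,V^{1/2}M^{1/2-\gamma}\big\}>\theta V.
\end{equation}
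\end{proposition}

The proof uses test functionals which detect the signs $\eps_j$. They depend on a small number of parameters, which can be chosen so that $g_n$ is annihilated exactly. This is why the size of the weights plays no role.

\begin{lemma}\label{lemma tests}
There exist $c_0,C_0,R_0>0$, depending only on $d$ and $\gamma$, with the following property. Let $R\ge R_0$ be an integer, let $M$ be sufficiently large in terms of $d,\gamma,R$, and let $(y_j)$ be $(M,\rho)$-dense. Then there exist
\begin{itemize}
\item a set $\I$ of at least $c_0V$ indices,
\item a map $a:\I\to\{1,\dots,J\}$ with $J\le2^dV/R^d$, whose fibers have at most $R^d$ elements,
\item bilinear forms $\Lambda_j:\R^J\times L^1(B_8)\to\R$ for $j\in\I$,
\end{itemize}
such that the following statements hold, the last three for all $\beta\in[-1,1]^J$.
\begin{enumerate}
\item For every $\sigma_{\gamma-1}$-network $g_n$ of width $n$, there is $\beta\in[-1,1]^J$ with at most $n$ coordinates in $(-1,1)$ such that $\Lambda_j(\beta,g_n)=0$ for all $j\in\I$.
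\item If $|\beta_{a(j)}|=1$, then $\eps_j\,\beta_{a(j)}\,\Lambda_j\big(\beta,\sum_{l\in\I}\eps_l\phi_{y_l}\big)\ge c_0$ for all $\eps\in\{-1,1\}^\I$.
\item $\sum_{j\in\I}\Lambda_j(\beta,h)^2\le C_0M^{2\gamma-1}\|h\|_{L^2(B_8)}^2$ for all $h\in L^2(B_8)$.
\item $|\Lambda_j(\beta,h-Ph)|\le M^{-3d}\|h\|_{L^1(\R^d)}$ for all $h\in L^1(\R^d)$ and $j\in\I$.
\end{enumerate}
\end{lemma}

The lemma is proved in Appendix \ref{appendix tests}.

\begin{proof}[Proof of Proposition \ref{proposition band}]
Apply Lemma \ref{lemma tests} with a constant $R$ to be fixed below, and let $I=|\I|$. We condition on the signs outside $\I$, so that $g_0=\sum_{j\notin\I}\eps_j\phi_{y_j}$ is a fixed function. Call $\eps\in\{-1,1\}^\I$ \emph{bad} if \eqref{eq many samples} fails for some admissible $h$ and $g_n$. We will show that there are at most $2^{I/2}$ bad vectors.

{\bf Step 1. Recovering the signs.} Let $\eps$ be bad, and let $Z$ be the set in \eqref{eq many samples}, so that $|Z|\le\theta V$. By \eqref{eq sampling},
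\[
h=(h-Ph)+\sum_{z\in Z}Ph(z)\,\varphi_z+h_1+h_2,
\]
where $h_1$ collects the terms with $z\in B_9\setminus Z$ and $h_2$ those with $z\notin B_9$. Since $\#(\mathcal Z\cap B_9)\le CV$, we have $\|h_1\|_{L^2}^2\le C\theta^2VM^{1-2\gamma}$. If $x\in B_8$ and $z\notin B_9$, then $|D(x-z)|\ge\rho M\ge M^{1/3}$, while $|Ph(z)|\le CM^{3d}$. The rapid decay of $\varphi$ therefore gives $\|h_2\|_{L^2(B_8)}\le C/M$.

Choose $\beta$ for $g_n$ as in (1). By (3), the inequality $|\Lambda_j(\beta,h_1+h_2)|<c_0/2$ holds for all but $C(\theta^2V+1)$ indices. By (4), we have $|\Lambda_j(\beta,h-Ph)|\le M^{-d}<c_0/2$ for large $M$. Also, $|\beta_{a(j)}|=1$ for all but $\theta VR^d$ indices. Now define
\[
F_j^Z(\beta,u)=\beta_{a(j)}\,\Lambda_j\Big(\beta,\ \sum_{z\in Z}u_z\varphi_z-g_0\Big).
\]
These are polynomials of degree at most $3$ in $(\beta,u)\in\R^J\times\R^Z$. Given $Z$, they do not depend on $\eps$, $h$ or $g_n$. On $B_8$ we have $\sum_{l\in\I}\eps_l\phi_{y_l}=h+g_n-g_0$. Hence (2) shows that, for $u_z=Ph(z)$,
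\begin{equation}\label{eq recovery}
\eps_jF_j^Z(\beta,u)>0\qquad\text{for all but }\ \theta VR^d+C(\theta^2V+1)\ \text{ indices }j\in\I.
\end{equation}
We add one more variable $u_*$ to each polynomial. For a suitable small value of $u_*$, no $F_j^Z+u_*$ vanishes and \eqref{eq recovery} is preserved.

{\bf Step 2. Counting.} Fix $\eta\in(0,1/2)$ with $(12e^2/\eta^2)^\eta\le2^{1/4}$. Next, fix $R\ge R_0$ with $2^d/R^d\le\eta c_0/3$. Since $I\ge c_0V$, we can then choose $\theta$ small and finally $M_0$ large such that
\begin{itemize}
\item the number $J+|Z|+1$ of variables is at most $\eta I$,
\item the number of exceptions in \eqref{eq recovery} is at most $\eta I$,
\item the number of possible sets $Z$, which is at most $(C/\theta)^{\theta V}$, does not exceed $2^{I/4}$.
\end{itemize}
By Theorem \ref{theorem warren}, each $Z$ produces at most $(12e/\eta)^{\eta I}$ sign vectors. At most $(e/\eta)^{\eta I}$ vectors differ from a given one in at most $\eta I$ places. The number of bad vectors is thus at most $2^{I/4}(12e^2/\eta^2)^{\eta I}\le2^{I/2}$. Their probability is at most $2^{-c_0V/2}$, which is below $e^{-\theta V}$ if $\theta$ was chosen small enough.
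\end{proof}

\subsection{The algebraic rates}\label{section algebraic}
We begin with two reductions. A translation and dilation preserves $\Sigma_n(\infty)$ and changes the norms involved by bounded factors. We may therefore assume that $\Omega$ contains $\mathcal Q=(-10,10)^d$. It then suffices to find a network $f$ with coefficient sum at most $C$ such that
\begin{equation}\label{eq goal}
\|\partial_1^{k+1}(f-f_n)\|_{L^1(\mathcal Q)}\ge c\,r_n\qquad\text{for all }f_n\in\Sigma_n(\infty).
\end{equation}
Second, a lower bound for the left hand side in one dimension carries over to all higher dimensions. Indeed, we can extend $f$ as a constant in the new variables, note that $f_n$ restricts to a network of width $n$ on each slice, and integrate over the slices.

Given parameters $y_j=(v_j,b_j)\in[-1,1]^d$ and signs $\eps_j$ for $1\le j\le K$, we take
\begin{equation}\label{eq target}
f(x)=\frac1K\sum_{j=1}^K\eps_j\,\sigma_\alpha(x_1+v_j\cdot x'+b_j),\qquad
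h=\frac{K\,\Gamma(\gamma)}{\Gamma(\alpha+1)}\,\partial_1^{k+1}(f-f_n)\,1_{\mathcal Q}.
\end{equation}
On $\mathcal Q$ we have $h=\sum_j\eps_j\phi_{y_j}-g_n$ for a $\sigma_{\gamma-1}$-network $g_n$ of width $n$.

\begin{proof}[Proof of the lower bound in Theorem \ref{theorem main} if $\gamma\ne1/2$ or $d=1$]
Let $\rho=1$, and let $M\ge M_0$ be the least integer with $\theta M^d\ge n$. Take one parameter in each grid cube, so that $K=V=M^d\le Cn$. Fix signs for which the conclusion of Proposition \ref{proposition band} holds. Either $\|h\|_{L^1}>M^{2d}$, or \eqref{eq many samples} holds and can be combined with \eqref{eq sampling}. In both cases $\|h\|_{L^1}\ge cV^{1/2}M^{1/2-\gamma}$, so
\[
\|\partial_1^{k+1}(f-f_n)\|_{L^1(\mathcal Q)}\ge cV^{-1/2}M^{1/2-\gamma}\ge c\,n^{-\frac12-\frac{2\gamma-1}{2d}}.
\]
This holds for every $\gamma\in(0,1)$ and every $d$, and it settles the case $\gamma>1/2$. For $d=1$ the right hand side is $cn^{-\gamma}$, and this bound carries over to all dimensions.
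\end{proof}

\subsection{Half-integer powers}
Let $\gamma=1/2$. The threshold in \eqref{eq many samples} is now $\theta\sqrt V$, regardless of $M$. We keep $V\approx n$ fixed and use the proposition at many frequencies $M$ for the same target, in horizontal strips of thickness about $V/M^2$.

\begin{proof}[Proof of the lower bound in Theorem \ref{theorem main} if $\gamma=1/2$ and $d\ge2$]
By Section \ref{section algebraic} we may take $d=2$. Let $V=2^{4L}$, where $L$ is the least integer with $\theta V\ge n$ which exceeds a sufficiently large constant. Then $V\le Cn$ and $L\ge c\log n$. We consider all pairs $(M,s)$ with
\[
M\in\{2^{2L+1},\dots,2^{3L}\},\qquad \rho_M=V/M^2,\qquad s\in\rho_M\Z\cap[0,1).
\]
Note that $M^{-2/3}\le\rho_M\le1$, that $\rho_MM$ is an integer, and that the sum of $\rho_M$ over all pairs equals $L$. For a given pair, the substitution $x_2=s+\rho_M\tilde x_2$ turns $\phi_{(v,b)}$ into $\phi_{(\rho_Mv,\,b+sv)}$.

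{\bf Step 1. Choice of the target.} Let $K=10V$, and draw $(v_j,b_j)$ independently and uniformly from $[0,1]\times[-1,1]$. Call $(M,s)$ \emph{good} if the family $(\rho_Mv_j,b_j+sv_j)$ is $(M,\rho_M)$-dense. The preimage of a grid cube under $(v,b)\mapsto(\rho_Mv,b+sv)$ lies in $[0,1]\times[-1,1]$ and has area $1/V$. It therefore contains no parameter with probability $(1-\frac1{2V})^K\le e^{-5}$. By Markov's inequality, each pair is good with probability at least $1/2$. We can thus fix the parameters such that
\begin{equation}\label{eq good pairs}
\sum_{(M,s)\text{ good}}\rho_M\ge L/2.
\end{equation}
There are at most $LV$ pairs, and $LVe^{-\theta V}<1$. Hence we can also fix the signs such that the conclusion of Proposition \ref{proposition band} holds for all good pairs at once.

Define $f$ by \eqref{eq target}, and let $h$ correspond to an arbitrary $f_n\in\Sigma_n(\infty)$. To prove \eqref{eq goal}, we must show that $\|h\|_{L^1}\ge c\sqrt{LV}$. We may assume that $\|h\|_{L^1}\le V$.

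{\bf Step 2. Many bands are large at many points.} Let $P_M$ be the multiplier with symbol $p(\xi/M)$. For a good pair, the function $\tilde h(x_1,\tilde x_2)=h(x_1,s+\rho_M\tilde x_2)$ has $L^1$-norm at most $M^2$, so the proposition applies to it. In the original coordinates, $P$ becomes $P_M$. The lattice $\mathcal Z$ becomes $(12M)^{-1}\Z^2$, since $sM$ is an integer. We find more than $\theta V$ points $z\in(12M)^{-1}\Z^2$ with
\[
|z_1|<9,\qquad|z_2-s|<9\rho_M,\qquad|P_Mh(z)|\ge\theta\sqrt V.
\]
Their lattice cells $z+[0,\frac1{12M})^2$ have total area at least $\theta\rho_M/144$. For fixed $M$, each point $z$ occurs for at most $18$ values of $s$.

Let $[x]_M$ be the lattice point whose cell contains $x$, and let $\mathcal N(x)$ be the number of frequencies $M$ with $|P_Mh([x]_M)|\ge\theta\sqrt V$. By \eqref{eq good pairs}, we have $\int_{(-11,11)^2}\mathcal N\d x\ge cL$. Since $\mathcal N\le L$, it follows that $\mathcal N\ge cL$ on a set of measure at least $c$. On this set,
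\begin{equation}\label{eq square function}
\mathcal Gh(x):=\Big(\sum_M|P_Mh([x]_M)|^2\Big)^{1/2}\ge c\sqrt{LV}.
\end{equation}

{\bf Step 3. Summing the bands.} As $P_Mh$ is band-limited, Parseval's identity gives
\[
\|\mathcal Gh\|_{L^2}^2=\sum_M\|P_Mh\|_{L^2}^2\le C\|h\|_{L^2}^2\qquad\text{for all }h\in L^2(\R^2).
\]
The operator $h\mapsto(P_Mh([x]_M))_M$ has the kernel $K_M(x,y)=M^2\check p(M([x]_M-y))$, where $\check p$ is the inverse Fourier transform of $p$. It satisfies
\[
\sum_M|\nabla_yK_M(x,y)|\le C\sum_M\frac{M^3}{(1+M|x-y|)^4}\le\frac C{|x-y|^3}.
\]
By Theorem \ref{theorem cz}, $|\{\mathcal Gh>\lambda\}|\le C\|h\|_{L^1}/\lambda$, with $C$ independent of $L$. Together with \eqref{eq square function}, this yields $\|h\|_{L^1}\ge c\sqrt{LV}$.
\end{proof}

\section{The harmonic extension of a single neuron}\label{section pde}

In this section $0<\alpha<1$, and $(x,y)$ denotes a point of the upper half-plane. By \cite[Sections 3.1 and 3.2]{VW24}, the harmonic function of sublinear growth with boundary values $\sigma_\alpha$ is
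\begin{equation}\label{eq harmonic}
u_\alpha(x,y)=\frac1\pi\int_\R\frac{\sigma_\alpha(x+ty)}{1+t^2}\d t=c_\alpha(x+iy)^\alpha+\overline{c_\alpha}\,(x-iy)^\alpha,\qquad c_\alpha=\frac{1+i\cot(\pi\alpha)}2 .
\end{equation}
All complex powers are taken with argument in $(-\pi,\pi)$. After normalization to $\mathbb S$, the representing measure in \eqref{eq harmonic} has mass $A_0=\frac1\pi\int_\R(1+t^2)^{\alpha/2-1}\d t\ge1$.

\begin{theorem}\label{theorem harmonic}
Let $0<\alpha<1$, $\Omega=(-1,1)\times(0,1)$, $1\le q\le2$ and $(1-\alpha)q<1$. There is an absolute constant $\kappa>0$ such that, for all $n\ge1$ and $A_0\le A<\infty$,
\[
c\,A^{-\kappa}\,n^{-\alpha}\le\inf_{f_n\in\Sigma_n(A)}\|u_\alpha-f_n\|_{W^{1,q}(\Omega)}\le C\,n^{-\alpha}.
\]
\end{theorem}

The lower bound only uses the region $y>1/2$, where $u_\alpha$ is analytic. It is caused by the singularities of the neurons, and not by that of the solution.

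\begin{proof}
{\bf Step 1. Upper bound.} The measure in \eqref{eq harmonic} is supported on the circle $\mathbb S\cap\{b=0\}$. We apply Lemma \ref{lemma upper} to $u_\alpha/A_0$ with $\delta=2\pi/m$.

{\bf Step 2. A transform which turns neurons into poles.} For $v\in W^{1,1}(-1,1)$ and $\Im z>0$, let
\[
Tv(z)=\int_{-1}^1v'(x)\,(z-x)^{-\alpha-1}\d x.
\]
Fubini's theorem gives
\begin{equation}\label{eq top}
\int_\R|Tv(\xi+i/n)|\d\xi\le Cn^\alpha\|v'\|_{L^1(-1,1)}.
\end{equation}
Suppose that $(x-t)v'=\alpha v$ for some $t\in\mathbb C$. Then $\frac{\mathrm d}{\mathrm dx}[v(x)(z-x)^{-\alpha}]=(z-t)v'(x)(z-x)^{-\alpha-1}$, and hence
\begin{equation}\label{eq pole}
Tv(z)=\frac{e^{-i\pi\alpha}\,v(1)\,(1-z)^{-\alpha}-v(-1)\,(1+z)^{-\alpha}}{z-t}.
\end{equation}
The right hand side is meromorphic in the strip $|\Re z|<1$.

Formula \eqref{eq pole} applies to every non-constant neuron, with real $t$. It also applies to $v=(x\mp iy)^\alpha$, with $t=\pm iy$. At $z=t$, the numerator vanishes if $t=iy$, and it equals $-2i\sin(\pi\alpha)\ne0$ if $t=-iy$.

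Fix $y\in(1/2,1)$ and $f_n\in\Sigma_n(A)$, and let $v=(u_\alpha-f_n)(\cdot,y)$. We conclude that $Tv$ extends meromorphically to the strip. It has a simple pole at $-iy$ with residue $-2ic_\alpha\sin(\pi\alpha)$. Its other poles are simple and lie at real points $t_1,\dots,t_m$, where $m\le n$. On the closure of the rectangle
\[
\mathcal R=\{|\Re z|<1/2,\ -2<\Im z<1/n\},
\]
formula \eqref{eq pole} and the coefficient bound give $|(z+iy)\,Tv(z)|\le CA/|\Im z|$.

{\bf Step 3. Removing the poles.} The function
\[
G(z)=(z+iy)\,Tv(z)\prod_{l=1}^m\frac{z-t_l}{z-t_l-2i/n}
\]
is holomorphic near $\overline{\mathcal R}$. The product has modulus at most $1$ for $\Im z\le1/n$, and modulus at least $(1+4/n)^{-n}\ge e^{-4}$ at $-iy$. Thus $|G(-iy)|\ge c$.

Consider the harmonic measure of $\mathcal R$ at $-iy$. This point has distance at least $1/2$ from $\partial\mathcal R$, so comparison with half-planes shows that the density is bounded by an absolute constant. The top side has measure $\lambda\ge\lambda_0$ for an absolute constant $\lambda_0>0$. We use the subharmonicity of $\log|G|$. On the top side we apply Jensen's inequality and \eqref{eq top}. On the other sides we use the bound $CA/|\Im z|$, whose logarithm is integrable. This gives
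\[
\log c\le\log|G(-iy)|\le\lambda\log\big(Cn^\alpha\|v'\|_{L^1(-1,1)}\big)+\log(CA).
\]
Consequently $\|v'\|_{L^1(-1,1)}\ge cA^{-1/\lambda_0}n^{-\alpha}$. Integrating over $y\in(1/2,1)$ proves the lower bound with $\kappa=1/\lambda_0$.
\end{proof}

\section{Open Questions and Limitations}\label{section open}

For $\gamma\le1/2$, Theorem \ref{theorem main} covers every admissible exponent $q$. For $\gamma>1/2$ and $2<q<1/(1-\gamma)$, our lower bounds remain valid, but we have not proved matching upper bounds. We have also not tracked how the constants depend on the dimension.

Theorem \ref{theorem harmonic} makes no statement about unbounded coefficients, and its exponent $\kappa$ is not optimized. It would be interesting to know the exact trade-off between width and coefficient size for $u_\alpha$.

Finally, the targets which produce the logarithm at $\gamma=1/2$ are not harmonic, and $u_{1/2}$ does attain the Monte Carlo rate. We do not know whether the logarithm occurs for harmonic extensions of general $\B_{1/2}$ boundary data.

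\appendix

\section{Proof of Lemma \ref{lemma tests}: Construction of the test functionals}\label{appendix tests}

{\bf Proof strategy.} As in \cite[Section 2.4]{VW24}, we extend functions homogeneously by one variable. A neuron then becomes a ridge function on $\R^{d+1}$, whose Fourier transform is supported on a line through the origin. We construct a bounded Fourier multiplier which vanishes on $n$ prescribed lines and has a compactly supported kernel.

Below, $R_1\ge2$ is a large integer which depends only on $d$ and $\gamma$. The constants $c,C$ do not depend on $R$ or $R_1$.

{\bf Step 1. Selecting the neurons.} Keep one parameter $y_j$ in each occupied grid cube. Label the cubes by $\iota\in\Z^d$ in the natural way, and group them into blocks according to $\lfloor\iota/R\rfloor$, taken componentwise. Sort the parameters by the residues of $\iota$ and of $\lfloor\iota/R\rfloor$ modulo $R_1$, and let $\I$ be the largest class. Then $|\I|\ge V/(2R_1^{2d})$. For distinct $j,l\in\I$ we have
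\begin{equation}\label{eq separation}
|y_j-y_l|\ge\frac{R_1}{2M},\qquad\text{and}\qquad|y_j-y_l|\ge\frac{R_1R}{2M}\quad\text{if the blocks differ.}
\end{equation}
Number the blocks which contain a selected parameter by $1,\dots,J$, and let $a(j)$ be the block of $y_j$. Each block contains at most $R^d$ selected parameters, and $J\le2^dV/R^d$ once $\rho M\ge R$. Write $W_j=(1,y_j)\in\R^{d+1}$.

{\bf Step 2. The angular factor.} Let $\angle(\zeta,W)\in[0,\pi/2]$ be the angle between the lines $\R\zeta$ and $\R W$. Then $c|y_j-y_l|\le\angle(W_j,W_l)\le|y_j-y_l|$. The Jackson kernel
\[
k_N(\vartheta)=\Big(\frac{\sin N\vartheta}{N\sin\vartheta}\Big)^{2d}
\]
is an even polynomial in $\cos\vartheta$ of degree less than $2dN$. On $[0,\pi/2]$ it satisfies $0\le k_N\le\min\{1,C(N\vartheta)^{-2d}\}$, and $k_N\ge0.9$ if $N\vartheta\le c_1$, where $c_1=c_1(d)$. Let $N=\lfloor c_1M/(\sqrt d\,R)\rfloor$. Pick one vector $W^a$ among the $W_j$ of each block, and define
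\[
Q_\beta(\zeta)=\sum_{a=1}^J\beta_a\,k_N\big(\angle(\zeta,W^a)\big),\qquad\zeta\in\R^{d+1}\setminus\{0\}.
\]
By \eqref{eq separation}, the angles between the lines $\R W^a$ are at least $c_2R_1/N$, where $c_2=c_2(d)$. Hence at most one of them makes an angle below $c_2R_1/(2N)$ with a given $\zeta$. By packing on the $d$-dimensional sphere, the kernels of all other lines sum to at most $CR_1^{-2d}$. For large $R_1$ we obtain
\begin{equation}\label{eq Q}
|Q_\beta|\le2,\qquad|Q_\beta(W_j)-\beta_{a(j)}|\le0.2\qquad\text{for all }\beta\in[-1,1]^J,\ j\in\I.
\end{equation}

{\bf Step 3. The radial factor.} We use a truncated binomial sum, as in the construction of Daubechies' filters \cite{Dau88}. With $\ell=dN$, let
\[
S(r)=\Big(\frac{\sin(r/(20\ell))}{r/(20\ell)}\Big)^2,\qquad\omega(r)=\sum_{m=0}^\ell\binom{2\ell}mS(r)^m\big(1-S(r)\big)^{2\ell-m}.
\]
For real $r$, this is the probability that a binomial variable with mean $2\ell S(r)$ does not exceed $\ell$. Thus, by Markov's inequality,
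\begin{equation}\label{eq omega}
0\le\omega\le1,\qquad 1-\omega(r)\le2S(r)\le CR^{-2}\quad\text{for }r\ge M/2.
\end{equation}
The function $\omega$ is even and entire, and $|\omega(r)|\le C_\ell\,e^{|\Im r|/5}$ for complex $r$. It is divisible by $(1-S)^\ell$, so it vanishes to order at least $2\ell$ at the origin. Write
\[
Q_\beta(\zeta)\,\omega(|\zeta|)=\big(Q_\beta(\zeta)|\zeta|^{2\ell}\big)\cdot\frac{\omega(|\zeta|)}{|\zeta|^{2\ell}}.
\]
The first factor is a polynomial, and the second is an entire function of $\zeta\cdot\zeta$. Moreover, $|\Im\sqrt{\zeta\cdot\zeta}|\le|\Im\zeta|$ for $\zeta\in\mathbb C^{d+1}$. By the Paley--Wiener--Schwartz theorem, the product is the Fourier transform of a distribution supported in $\overline{B_{1/5}}$.

{\bf Step 4. Definition of the functionals.} Write $X=(x,t)\in\R^d\times\R$. Fix a smooth function $\chi\ge0$ with compact support in $\{|x|<3,\ |t-1|<1/4\}$ which is positive on the segment $\{|x_1|\le2,\ x'=0,\ t=1\}$. Define $\psi_j$ and $\Phi_j$ by
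\[
\psi_j(X)=\chi(X)\int_M^{2M}e^{i\lambda W_j\cdot X}\d\lambda,\qquad
\hat\Phi_j(\zeta)=Q_\beta(\zeta)\,\omega(|\zeta|)\,\hat\psi_j(\zeta).
\]
By Step 3, $\Phi_j$ is smooth with compact support in $\{|x|<4,\ |t-1|<1/2\}$. Let $\mathcal Hh(x,t)=t^{\gamma-1}h(x/t)\,1_{[1/2,2]}(t)$, and set
\[
\Lambda_j(\beta,h)=M^{\gamma-1}\Re\Big(e^{i\pi\gamma/2}\int\mathcal Hh\ \overline{\Phi_j}\d X\Big).
\]
This is bilinear in $(\beta,h)$ and depends only on the restriction of $h$ to $B_8$. We will repeatedly use the identity
\begin{equation}\label{eq psi hat}
\hat\psi_j(\zeta)=\int_M^{2M}\hat\chi(\zeta-\lambda W_j)\d\lambda.
\end{equation}

{\bf Step 5. Proof of (1).} The operator $\mathcal H$ maps the neuron with parameter $W=(w,b)\ne0$ to a function which equals $\sigma_{\gamma-1}(W\cdot X)$ on the support of $\Phi_j$. The Fourier transform of $\sigma_{\gamma-1}$ is the locally integrable function $\hat\sigma(\tau)=\Gamma(\gamma)e^{-i\pi\gamma\operatorname{sign}(\tau)/2}|\tau|^{-\gamma}$. Since $Q_\beta$ is constant on lines through the origin, the Fourier slice theorem gives
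\begin{equation}\label{eq pairing}
\int\sigma_{\gamma-1}(W\cdot X)\overline{\Phi_j}\d X=Q_\beta(W)\,T_j(W),\qquad
T_j(W)=\frac1{2\pi}\int_\R\hat\sigma(\tau)\,\omega(|\tau W|)\,\overline{\hat\psi_j(\tau W)}\d\tau.
\end{equation}
So all $\Lambda_j(\beta,g_n)$ vanish if $Q_\beta(W)=0$ for the parameters $W$ of all non-zero neurons of $g_n$. These are at most $n$ homogeneous linear conditions on $\beta$. Let $\beta$ be an extreme point of their solution set in $[-1,1]^J$. If more than $n$ of its coordinates were in $(-1,1)$, some non-zero solution would be supported on these coordinates, which contradicts extremality.

{\bf Step 6. Proof of (2).} For $\lambda\in[M,2M]$ and $\tau\in\R$ we have
\[
|\tau W_l-\lambda W_j|\ge c\big(|\tau-\lambda|+M|y_j-y_l|\big),\qquad\int_\R\frac{|\tau|^{-\gamma}}{(1+|\tau-\lambda|)^2}\d\tau\le CM^{-\gamma}.
\]
By \eqref{eq psi hat}, the decay of $\hat\chi$ and \eqref{eq separation}, it follows that
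\[
\sum_{l\in\I\setminus\{j\}}|T_j(W_l)|\le CM^{1-\gamma}\sum_{l\in\I\setminus\{j\}}\big(M|y_j-y_l|\big)^{-d-1}\le CM^{1-\gamma}R_1^{-d-1}.
\]
The diagonal term is
\[
T_j(W_j)=\frac1{2\pi}\int_M^{2M}\!\!\int_\R\hat\sigma(\lambda+u)\,\omega\big(|\lambda+u|\,|W_j|\big)\,\overline{\hat\chi(uW_j)}\d u\d\lambda.
\]
For $|u|\le M/2$, the product of the first two factors is $\hat\sigma(\lambda)(1+O(|u|/M+R^{-2}))$ by \eqref{eq omega}. The range $|u|>M/2$ contributes $O(M^{-2})$ to the inner integral. Furthermore,
\[
\frac1{2\pi}\int_\R\hat\chi(uW_j)\d u=\int_{\R^d}\chi(-y_j\cdot X',X')\d X'\ge c,
\]
because $y_j=(v_j,b_j)\in[0,1]^d$ and the hyperplane $W_j\cdot X=0$ contains the point $(-b_j,0,1)$. Therefore $M^{\gamma-1}\Re(e^{i\pi\gamma/2}T_j(W_j))\ge c_3$ for all large $R$ and $M$, where $c_3=c_3(d,\gamma)>0$. By \eqref{eq Q} and \eqref{eq pairing}, the quantity in (2) is at least $0.8\,c_3-CR_1^{-d-1}$. This exceeds $c_3/2$ for large $R_1$. We now fix $R_1$ and take $c_0=\min\{c_3,R_1^{-2d}\}/2$.

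{\bf Step 7. Proof of (3).} For $\lambda\ge M$, the points $\lambda y_j$ are $1$-separated. Hence $\sum_j|\hat\chi(\zeta-\lambda W_j)|\le C(1+|\zeta_1-\lambda|)^{-2}$, and \eqref{eq psi hat} gives
\[
\sum_{j\in\I}|\hat\psi_j|\le C,\qquad\|\hat\psi_j\|_{L^1}\le CM.
\]
Extend $h$ by zero outside $B_8$. By Plancherel's identity, the bound $|Q_\beta\,\omega|\le2$ and the Cauchy--Schwarz inequality,
\[
\sum_{j\in\I}\Lambda_j(\beta,h)^2\le CM^{2\gamma-2}\sum_{j\in\I}\|\hat\psi_j\|_{L^1}\int|\widehat{\mathcal Hh}|^2\,|\hat\psi_j|\d\zeta\le CM^{2\gamma-1}\|h\|_{L^2(B_8)}^2.
\]

{\bf Step 8. Proof of (4).} At $\zeta=(\xi,\tau)$, the Fourier transform of $\mathcal H(h-Ph)$ equals
\[
\int_{1/2}^2t^{\gamma-1+d}\big(1-p(tD^{-1}\xi)\big)\,\hat h(t\xi)\,e^{-it\tau}\d t,
\]
which is bounded by $C\|h\|_{L^1}$. Suppose that $|\zeta-\lambda W_j|\le\rho M/2$ for some $\lambda\in[M,2M]$. Since $v_j\in[0,\rho)^{d-1}$, we then have $1/2\le|D^{-1}\xi|\le\frac52\sqrt d$, and the integral vanishes by the choice of $p$. Using \eqref{eq psi hat} once more, we get
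\[
|\Lambda_j(\beta,h-Ph)|\le CM^\gamma\|h\|_{L^1}\int_{|\zeta|>\rho M/2}|\hat\chi(\zeta)|\d\zeta.
\]
As $\rho M\ge M^{1/3}$ and $\hat\chi$ decays rapidly, this is at most $M^{-3d}\|h\|_{L^1}$ for large $M$. \qed

\begin{thebibliography}{DDGS97}

\bibitem[Bar93]{Bar93}
A.~R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. {\em IEEE Trans. Inform. Theory}, 39:930--945, 1993.

\bibitem[BE65]{BE65}
B.~von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. {\em Ann. Math. Statist.}, 36:299--303, 1965.

\bibitem[Dau88]{Dau88}
I.~Daubechies. Orthonormal bases of compactly supported wavelets. {\em Comm. Pure Appl. Math.}, 41:909--996, 1988.

\bibitem[DDGS97]{DDGS97}
M.~J. Donahue, C.~Darken, L.~Gurvits, and E.~Sontag. Rates of convex approximation in non-Hilbert spaces. {\em Constr. Approx.}, 13:187--220, 1997.

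\bibitem[EY18]{EY18}
W.~E and B.~Yu. The Deep Ritz method: a deep learning-based numerical algorithm for solving variational problems. {\em Commun. Math. Stat.}, 6:1--12, 2018.

\bibitem[LP93]{LP93}
V.~Ya. Lin and A.~Pinkus. Fundamentality of ridge functions. {\em J. Approx. Theory}, 75:295--311, 1993.

\bibitem[Mai99]{Mai99}
V.~E. Maiorov. On best approximation by ridge functions. {\em J. Approx. Theory}, 99:68--94, 1999.

\bibitem[Mak96]{Mak96}
Y.~Makovoz. Random approximants and neural networks. {\em J. Approx. Theory}, 85:98--109, 1996.

\bibitem[MSX24]{MSX24}
T.~Mao, J.~W. Siegel, and J.~Xu. Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform. arXiv:2408.10996, 2024.

\bibitem[MX25]{MX25}
T.~Mao and J.~Xu. Configuration-dependent lower bounds for approximation by shallow ReLU$^k$ networks on the sphere. arXiv:2510.04060, 2025.

\bibitem[Pis81]{Pis81}
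G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. {\em S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--1981.

\bibitem[RPK19]{RPK19}
M.~Raissi, P.~Perdikaris, and G.~E. Karniadakis. Physics-informed neural networks: A deep learning framework for solving forward and inverse problems involving nonlinear partial differential equations. {\em J. Comput. Phys.}, 378:686--707, 2019.

\bibitem[Sie25]{Sie25}
J.~W. Siegel. Optimal approximation of zonoids and uniform approximation by shallow neural networks. {\em Constr. Approx.}, 2025.

\bibitem[Ste93]{Ste93}
E.~M. Stein. {\em Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals}. Princeton University Press, 1993.

\bibitem[SX24]{SX24}
J.~W. Siegel and J.~Xu. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. {\em Found. Comput. Math.}, 24:481--537, 2024.

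\bibitem[VW24]{VW24}
M.~Vaishampayan and S.~Wojtowytsch. Solving the Poisson equation with Dirichlet data by shallow ReLU$^\alpha$-networks: A regularity and approximation perspective. arXiv:2412.07728, 2024.

\bibitem[Wan26]{Wan26}
Y.~Wang. Sharp approximation rates for shallow ReLU neural networks on critical Besov classes. arXiv:2609.06418, 2026.

\bibitem[War68]{War68}
H.~E. Warren. Lower bounds for approximation by nonlinear manifolds. {\em Trans. Amer. Math. Soc.}, 133:167--178, 1968.

\bibitem[Woj26]{Woj26}
S.~Wojtowytsch. Elliptic regularity theory in Barron spaces and applications to the Deep Ritz method. arXiv:2607.25100, 2026.

\bibitem[YS26]{YS26}
J.-Q. Yang and L.~Shi. Boundary geometry determines optimal shallow ReLU approximation under weighted coefficient constraints. arXiv:2610.36854, 2026.

\end{thebibliography}

\end{document}
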